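\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{construction}[theorem]{Construction}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Harmonic hierarchies and the complex zeros of positive forms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We show that the level at which a harmonic hierarchy can certify a positive form of degree $2k$ on the unit sphere of $\RR^n$ is governed by the distance $\delta$ from the sphere to the complex zeros of the form. Up to absolute constants the level lies between $1/(\delta\log(k+1))$ and $(n+k)/\delta$, and the second bound is sharp. We construct one hierarchy whose optimization-free lower bounds converge at the best possible rate on every form, and we determine this rate. Kernels of minimal Frobenius threshold turn out to be slower on some forms. Finally we find, for each form, the order of the exponent in Reznick's theorem on uniform denominators.
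\end{abstract}

\maketitle

\section{Introduction}

A lower bound for a polynomial on the unit sphere $S\subseteq\RR^n$ amounts to a certificate that some form is nonnegative. Cristancho and Velasco~\cite{CV} obtain such certificates from \emph{harmonic hierarchies}, which are sequences of polyhedral cones inside the cone $P_{2k}$ of nonnegative forms of degree $2k$. They prove that a form lies in the $s$-th cone when its minimum is large enough compared with its norm. This condition is far from necessary.

In this article we ask which forms the cones actually contain. The answer is given by the position of the \emph{complex} zeros of the form. It leads to a new choice of kernel and to exact rates of convergence.

We first recall the two ingredients of a harmonic hierarchy. Let $n\geq2$ and $k\geq1$, let $R_{2k}$ be the space of real forms of degree $2k$ in $n$ variables, and let $\mu$ be the uniform probability measure on $S$. A \emph{cubature rule} of degree $2t$ is a finite set $X\subseteq S$ with positive weights which integrates $R_{2t}$ exactly. We write $Q_X$ for the cone of forms in $R_{2k}$ which are nonnegative on $X$. A \emph{kernel} is an even polynomial $h(t)$, nonnegative on $[-1,1]$, with $\int_S h(y_1)d\mu(y)=1$. Its \emph{averaging operator} $\Gamma_h:R_{2k}\to R_{2k}$ is determined by
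\[
\Gamma_hF(x)=\int_S h(\langle x,y\rangle)F(y)\,d\mu(y),\qquad x\in S.
\]
It multiplies the harmonic component of degree $2j$ by a scalar $\lambda_{2j}$, and $\lambda_0=1$. If $\deg h\leq 2s$ and $X$ has degree $2(s+k)$ then $\Gamma_h(Q_X)\subseteq P_{2k}\subseteq Q_X$ \cite[Theorem 1.1]{CV}.

Call $f\in R_{2k}$ \emph{positive} if $f>0$ on $S$. Its \emph{level} $\sigma(f)$ is the least $s$ for which some kernel of degree at most $2s$, with $\Gamma_h$ invertible, satisfies $f\in\Gamma_h(Q_X)$ for every cubature rule $X$ of degree $2(s+k)$. Since rules can be rotated, this means $\Gamma_h^{-1}f\in P_{2k}$. Invertibility forces $\sigma(f)\geq k$. We compare the level with
\[
\delta(f):=\min\{\|\im z\| : z\in\CC^n,\ \|z\|=1,\ f(z)=0\}.
\]
Here $\|z\|$ is the Hermitian norm, while the form $\|x\|^2$ takes the value $z\cdot z=\sum z_i^2$ at $z$. Unless stated otherwise, $c$ and $C$ denote positive absolute constants which may change from line to line.

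\begin{theorem}\label{thm:level}
Every positive $f\in R_{2k}$ satisfies
\[
\frac{c}{\log(k+1)\,\delta(f)}\leq\sigma(f)\leq\frac{C(n+k)}{\delta(f)}.
\]
For all $n$, $k$ and $0<\delta\leq 1/10$ there is a positive $f\in R_{2k}$ with $\delta(f)=\delta$ and $\sigma(f)\geq c(n+k)/\delta$.
\end{theorem}

Earlier bounds grow like $\kappa(f)^{1/2}$, where $\kappa(f):=\max_Sf/\min_Sf$. The number $1/\delta(f)$ lies between $\kappa(f)^{1/(2k)}/3$ and $k\sqrt{2\kappa(f)}$ (Lemma~\ref{lem:delta}), and $\delta(fg)=\min(\delta(f),\delta(g))$. For instance, a product of $k$ positive quadratic forms of condition number $2$ has level $O(n+k)$, although $\kappa$ can be $2^k$.

The upper bound is achieved by kernels which do not depend on $f$. For $N\geq k$ let $\Pi_N$ be the averaging operator of the kernel proportional to $t^{2N}$. Its eigenvalues are~\cite{Bl}
\begin{equation}\label{eq:eig}
\lambda_{2j}=\frac{N!\,\Gamma(N+\frac n2)}{(N-j)!\,\Gamma(N+j+\frac n2)}.
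\end{equation}
These are the slower of the two families of kernels analyzed in~\cite{CV}. However, their degree can be reduced to about its square root without changing the operator.

\begin{theorem}\label{thm:fast}
There is an absolute constant $0<c_0\leq1$ such that, whenever $n+k\leq N\leq c_0s^2/(n+k)$, some kernel $h$ of degree at most $2s$ satisfies $\Gamma_h=\Pi_N$ on $R_{2k}$.
\end{theorem}

The spherical convolution of $h$ with itself is then a kernel of degree at most $2s$ with operator $\Pi_N^2$. The following cones therefore form a harmonic hierarchy, and~\eqref{eq:eig} suffices to compute with them.

\begin{construction}\label{con}
Given cubature rules $X_s$ of degree $2(s+k)$, put $N_s:=\lfloor c_0s^2/(n+k)\rfloor$. For all $s$ with $N_s\geq n+k$ define
\[
A_s:=\Pi_{N_s}^2(Q_{X_s}),\qquad \beta_s(f):=\min_{x\in X_s}\big(\Pi_{N_s}^{-2}f\big)(x).
\]
The \emph{optimization-free lower bound} $\beta_s(f)$ is the largest $\beta$ with $f-\beta\|x\|^{2k}\in A_s$.
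\end{construction}

\begin{theorem}\label{thm:cones}
For any choice of cubature rules in Construction~\ref{con}:
\begin{enumerate}
\item Every positive $f\in R_{2k}$ with $\delta(f)\geq C(n+k)/s$ lies in $A_s$.
\item Every nonzero $f\in A_s$ is positive and has $\delta(f)\geq c/(s\log(k+1))$.
\end{enumerate}
\end{theorem}

This description gives the speed of convergence on each individual form. We write $\asymp$ for equality up to positive factors depending on $f$.

\begin{theorem}\label{thm:rate}
Let $f\in R_{2k}$ be nonconstant on $S$, with minimum $\alpha^*$. There is a rational number $\gamma=\gamma(f)\in[2,2k]$ such that $\delta\big(f-(\alpha^*-\epsilon)\|x\|^{2k}\big)\asymp\epsilon^{1/\gamma}$ as $\epsilon\downarrow0$. Moreover:
\begin{enumerate}
\item $\alpha^*-\beta_s(f)\asymp s^{-\gamma}$ as $s\to\infty$.
\item There is $c_f>0$ such that $\alpha^*-\min_S\Gamma_h^{-1}f\geq c_fs^{-\gamma}$ for every kernel $h$ of degree at most $2s$ with $\Gamma_h$ invertible. Thus no kernels give a better rate for all cubature rules.
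\item $\gamma=2$ if and only if the Hessian of $f|_S$ is nonzero at some minimizer.
\end{enumerate}
\end{theorem}

Two kinds of optimal kernels of degree at most $2s$ are proposed in~\cite{CV}. The \emph{Fang--Fawzi kernels} minimize $\sum_{j\leq k}(1-\lambda_{2j})$ among kernels which are squares. The \emph{Frobenius-optimal kernels} minimize $\sum_{j\leq k}\dim(H_{2j})(\lambda_{2j}^{-1}-1)^2$ among all kernels, where $H_{2j}$ is the space of harmonic forms of degree $2j$. Neither kind attains the rate $s^{-\gamma}$ in general.

\begin{theorem}\label{thm:slow}
Let $n\geq3$, $k\geq2$ and $f=\|x\|^{2k-4}(x_2^2+\dots+x_n^2)^2$. Then $\alpha^*=0$ and $\gamma(f)=4$. If $h$ is a Fang--Fawzi or Frobenius-optimal kernel and $s$ is large, then $\min_X\Gamma_h^{-1}f\leq-c_fs^{-3}$ for every cubature rule $X$ of degree $2(s+k)$.
\end{theorem}

Our last result concerns uniform denominators. Reznick~\cite{Re} proved that for positive $f$ and all large $N$ the form $\|x\|^{2(N-k)}f$ is a sum of $2N$-th powers of real linear forms. Let $N(f)\geq k$ be the least integer from which on this holds.

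\begin{corollary}\label{cor:reznick}
There are constants $c_{n,k}>0$ such that every positive $f\in R_{2k}$ satisfies
\[
\frac{c_{n,k}}{\delta(f)^2}\leq N(f)\leq\frac{C(n+k)}{\delta(f)^2}.
\]
\end{corollary}

The upper bounds rest on a fact proved in Section~\ref{sec:zeros}: in time $t$ the heat flow moves the zero set of a polynomial of degree $2k$ on $\CC^n$ by at most $C\sqrt{(n+k)|t|}$. Section~\ref{sec:avg} relates averaging operators to complex zeros, Section~\ref{sec:main} proves the results above, and Section~\ref{sec:ex} gives examples. Our absolute constants are large, and we do not determine whether the factor $\log(k+1)$ is needed.

\subsection{Relationship with previous work.}
The estimates in~\cite{CV} build on Blekherman~\cite{Bl} and Fang and Fawzi~\cite{FF}. They give the rate $O(s^{-2})$ for all forms, and Theorem~\ref{thm:rate} identifies the forms on which it is best possible. Reznick's bound is $N(f)=O(nk^2\kappa(f))$, and M\"uller-Hermes, Nechita and Reeb~\cite{MNR} improve it slightly. Corollary~\ref{cor:reznick} recovers this order when $k\leq n$, can be exponentially smaller in $k$, and comes with a converse for every form.

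For the full sum-of-squares hierarchy, the worst-case rate $O(s^{-4})$ on the sphere has been announced in~\cite{B+}. That hierarchy is semidefinite, and our lower bounds do not apply to it. Ghosh~\cite{Gh} studies linear relaxations on the sphere in the different regime of large dimension and large gap.

In one variable it is classical that complex roots control the degree of a multiplier producing positive coefficients, see Curtiss~\cite{Cu}. The one-variable case of our heat flow estimate follows from Walsh's theorem~\cite[\S18]{Ma}, and~\cite{HHJK} contains recent work on that case. In several variables we expand a logarithm in a zero-free region, as in Barvinok's method~\cite{Ba}, use majorants of Nagumo type, and finish with a power sum argument in the manner of Tur\'an and Buckholtz~\cite{Bu}. Lemma~\ref{lem:inverse} is Reznick's inversion formula. The uniform approximation of $t^N$ in degree about $\sqrt N$ is due to Newman and Rivlin~\cite{NR}. Theorem~\ref{thm:fast} localizes that approximation and turns it into an exact identity.

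\section{Complex zeros of polynomials}\label{sec:zeros}

\subsection{The distance to the complex zeros}

\begin{lemma}\label{lem:delta}
Let $f\in R_{2k}$ be positive, $\delta=\delta(f)$ and $\kappa=\kappa(f)$. Then $\delta\leq1/\sqrt2$, and:
\begin{enumerate}
\item If $\delta<1/\sqrt2$, there are orthonormal $e,e'\in\RR^n$ and $\eta>0$ with $\tanh\eta\leq\sqrt2\,\delta$ such that $f(e\cos\theta+e'\sin\theta)$ vanishes at $\theta=i\eta$.
\item $1/(k\sqrt{2\kappa})\leq\delta\leq3\kappa^{-1/(2k)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
A unit vector has $\|\im z\|^2=(1-\re z\cdot z)/2$. Multiplying a unit zero by a phase we can make $z\cdot z\geq0$ without increasing $\|\im z\|$. Then $z=ae+ibe'$ with $e,e'$ orthonormal and $a\geq b\geq\delta$, so $\delta\leq1/\sqrt2$. Taking a zero with $b=\delta$ and $\tanh\eta=b/a$ proves (1).

A real trigonometric polynomial of degree $2k$ bounded by $1$ on $\RR$ is bounded by $\cosh2k\eta$ at $i\eta$~\cite[\S6.2]{Bo}. Scale $f$ to have values in $[1,\kappa]$ and apply this to $f-(\kappa+1)/2$ on the circle in (1). We get $\kappa+1\leq(\kappa-1)\cosh2k\eta$, that is, $1/\kappa\leq\tanh^2k\eta\leq2k^2\delta^2$. If $\delta=1/\sqrt2$ the resulting inequality is trivial.

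Finally, the expression $z=ae+ibe'$ shows that every point of $S$ has distance at least $b\geq\delta$ from the line $\CC z$. For $x,x'\in S$ the roots of $w\mapsto f(x+w(x'-x))$ thus have modulus at least $\delta/2$. Hence $f(x')/f(x)\leq(1+2/\delta)^{2k}\leq(3/\delta)^{2k}$.
\end{proof}

\subsection{Zeros under the heat flow}
Let $\Delta=\sum\partial^2/\partial z_i^2$. For a form $g$ on $\CC^n$ let $\|g\|$ be its maximum modulus on the unit ball, and let $\|\nabla g\|$ be the maximum length of its gradient there.

\begin{lemma}\label{lem:bern}
A form $g$ of degree $j\geq1$ satisfies $\|\nabla g\|\leq ej\|g\|$ and $\|\Delta g\|\leq j(8j+3n)\|g\|$.
\end{lemma}
\begin{proof}
Let $\|g\|=1$ and let $z,v$ be unit vectors. Since $|g(z+wv)|\leq(1+|w|)^j$, Cauchy's estimates on $|w|=1/j$ and $|w|=2/j$ give $|\partial_vg(z)|\leq ej$ and $|\partial_v^2g(z)|\leq4j^2$. If $v$ is orthogonal to $z$ then $|g(z+wv)|\leq(1+|w|^2)^{j/2}$, and the circle $|w|^2=2/j$ gives $|\partial_v^2g(z)|\leq3j$. Now compute $\Delta g(z)$ in a real orthonormal basis in which $n-2$ vectors are orthogonal to $\re z$ and $\im z$.
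\end{proof}

\begin{theorem}\label{thm:heat}
There is an absolute constant $c_1>0$ with the following property. If a polynomial $p$ of degree at most $2k$ has no zeros in the open ball of radius $R$ about $z_0\in\CC^n$, then $(e^{t\Delta}p)(z_0)\neq0$ for all complex $t$ with $|t|\leq c_1R^2/(n+k)$.
\end{theorem}
\begin{proof}
We may assume $z_0=0$, $R=1$ and $p(0)=1$. Near the origin write
\[
G:=\log(e^{t\Delta}p)=\sum_{a,j\geq0}t^ag_{a,j}(z),
\]
where $g_{a,j}$ is a form of degree $j$. On a line through $0$ with unit direction, $p$ is a product of $2k$ factors $1-\alpha w$ with $|\alpha|\leq1$. Hence $\|g_{0,j}\|\leq2k/j$ for $j\geq1$.

For $0\leq a\leq k$ put $\Phi_a(r):=\sum_{j=0}^{2k-2a}\|g_{a,j}\|r^j$, and let $M:=16k+3n$. The equation $\partial_tG=\Delta G+\nabla G\cdot\nabla G$ reads
\[
(a+1)g_{a+1,j}=\Delta g_{a,j+2}+\sum_{b=0}^a\sum_{l=1}^{j+1}\nabla g_{b,l}\cdot\nabla g_{a-b,j+2-l}.
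\]
If $j\leq2k-2a-2$, every form on the right occurs in the corresponding $\Phi$. So Lemma~\ref{lem:bern} gives, for $a<k$,
\begin{equation}\label{eq:major}
(a+1)\Phi_{a+1}(r)\leq\frac Mr\Phi_a'(r)+e^2\sum_{b=0}^a\Phi_b'(r)\Phi_{a-b}'(r).
\end{equation}
Let $\Theta:=3e(M+2ke^2)\leq252(n+k)$ and let $K_a\leq4^a$ be the Catalan numbers. We claim that
\[
\Phi_a'(r)\leq2kK_a\Theta^a(1-r)^{-2a-1},\qquad \tfrac12\leq r<1.
\]
This is true for $a=0$. If it is true up to $a$, then~\eqref{eq:major}, the recursion $K_{a+1}=\sum_bK_bK_{a-b}$ and the inequality $1/r\leq1/(1-r)$ give
\begin{equation}\label{eq:major2}
(a+1)\Phi_{a+1}(r)\leq\frac{2k}{3e}K_{a+1}\Theta^{a+1}(1-r)^{-2a-2}.
\end{equation}
By convexity $\Phi_{a+1}'(r)\leq\Phi_{a+1}(r+\rho)/\rho$. Take $\rho=(1-r)/(2a+3)$. Since $(1+\frac1{2a+2})^{2a+2}\leq e$ and $2a+3\leq3(a+1)$, the claim follows for $a+1$.

Evaluating~\eqref{eq:major2} at $r=1/2$ shows that $\ell_a:=g_{a,0}/(16\Theta)^a$ satisfies $|\ell_a|\leq k/a$ for $1\leq a\leq k$. In the variable $\tau=16\Theta t$, the function $U(\tau):=(e^{t\Delta}p)(0)$ is a polynomial of degree at most $k$. It is therefore the Taylor polynomial of order $k$ of $E(\tau):=\exp\sum_{a=1}^k\ell_a\tau^a$. The coefficients of $E$ are dominated by those of $(1-\tau)^{-k}$, a series with value $2^k$ at $1/2$. For $|\tau|\leq1/5$ we obtain
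\[
|E(\tau)-U(\tau)|\leq(2/5)^{k+1}2^k<(4/5)^k\leq|E(\tau)|.
\]
Thus $U(\tau)\neq0$, and $c_1=1/(80\cdot252)$ works.
\end{proof}

\section{Averaging operators and complex zeros}\label{sec:avg}

\subsection{Inverting the pure powers}
Write $a^{\underline l}=a(a-1)\cdots(a-l+1)$. We include a short verification of the following formula from~\cite{Re}.

\begin{lemma}\label{lem:inverse}
With $a=N+k+\frac n2-1$ and $\lambda_{2k}$ as in~\eqref{eq:eig},
\[
\lambda_{2k}\Pi_N^{-1}f=\sum_{l=0}^k\frac{(-\|x\|^2/4)^l}{l!\,a^{\underline l}}\Delta^lf,\qquad f\in R_{2k}.
\]
\end{lemma}
\begin{proof}
Let $f=\|x\|^{2p}f_{2j}$ with $f_{2j}\in H_{2j}$ and $p=k-j$, and put $b=k+j+\frac n2-1$. Then $\|x\|^{2l}\Delta^lf=4^lp^{\underline l}\,b^{\underline l}f$. By the Chu--Vandermonde identity the sum multiplies $f$ by
\[
\frac{(a-b)^{\underline p}}{a^{\underline p}}=\frac{(N-j)!\,\Gamma(N+j+\frac n2)}{(N-k)!\,\Gamma(N+k+\frac n2)}=\frac{\lambda_{2k}}{\lambda_{2j}}.\qedhere
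\]
\end{proof}

We also use Szeg\H{o}'s composition theorem~\cite[\S16]{Ma}: if $\sum\binom kla_lw^l$ has no zeros in $|w|\leq\rho_1$ and $\sum\binom klb_lw^l$ has none in $|w|\leq\rho_2$, then $\sum\binom kla_lb_lw^l$ has none in $|w|\leq\rho_1\rho_2$.

\begin{theorem}\label{thm:inverse}
If $N\geq k$ and $0\neq f\in R_{2k}$ then $\delta(\Pi_N^{-1}f)\geq\delta(f)-C\sqrt{(n+k)/N}$.
\end{theorem}
\begin{proof}
The polynomial $\Lambda(w):=\sum_l\binom klw^l/a^{\underline l}$ satisfies $w\Lambda''-(a+w)\Lambda'+k\Lambda=0$ and $\Lambda(0)=1$, so its zeros $w_1,\dots,w_k$ are simple. If $w_1$ has least modulus then
\[
a+w_1=\frac{w_1\Lambda''(w_1)}{\Lambda'(w_1)}=\sum_{i=2}^k\frac2{1-w_i/w_1},
\]
and each summand has real part at most $1$. Hence $|w_1|\geq a-k+1>N$.

Put $r=\sqrt{(n+k)/(c_1N)}$ and let $z$ be a unit vector at distance at least $r$ from the zeros of $f$. By Theorem~\ref{thm:heat} the polynomial $\sum_l\Delta^lf(z)w^l/l!$ has no zeros in $|w|\leq1/N$. Composing with $\Lambda$, we see that $\sum_l\Delta^lf(z)w^l/(l!\,a^{\underline l})$ has none in $|w|\leq1$. Taking $w=-z\cdot z/4$ gives $\Pi_N^{-1}f(z)\neq0$ by Lemma~\ref{lem:inverse}.

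Every unit zero $z$ of $\Pi_N^{-1}f$ is thus within $r$ of a zero $z'$ of $f$. It follows that $\|\im z\|\geq\delta(f)\|z'\|-r\geq\delta(f)-2r$.
\end{proof}

\subsection{Zero-free regions for averages}
For the converse we begin on the circle.

\begin{lemma}\label{lem:circle}
Let $H,G$ be nonnegative trigonometric polynomials of degrees at most $s$ and $k$, and let $T(\phi):=\frac1{2\pi}\int_0^{2\pi}H(\psi)G(\psi+\phi)d\psi$. Then:
\begin{enumerate}
\item $T(\phi)\leq16^k\binom{s+k}k^2T(0)$ for real $\phi$.
\item $|T(\phi)|\leq e^6T(0)$ for complex $\phi$ with $|\phi|\leq c/((s+k)\log(k+1))$.
\end{enumerate}
\end{lemma}
\begin{proof}
Assume $H,G\neq0$. By the Fej\'er--Riesz theorem $H=|p(e^{i\psi})|^2$ and $G=|g(e^{i\psi})|^2$, where $p,g$ have degrees at most $s,k$ and all their roots lie in the closed unit disc. By scaling we take $g$ monic. Let $\|\cdot\|_r$ be the quadratic mean on $|z|=r$, so that $T(0)=\|pg\|_1^2$.

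(1) Moving each root of $g$ to a nearest point of the unit circle produces a monic $g_0$ with $|g_0|\leq2^k|g|$ on that circle. The Taylor coefficients of $1/g_0$ are dominated by those of $(1-z)^{-k}$, and the first $s+1$ of the latter add up to $\binom{s+k}k$. Young's inequality applied to $p=(pg_0)/g_0$ gives $\|p\|_1\leq\binom{s+k}k2^k\|pg\|_1$. Since $G\leq4^k$, the claim follows.

(2) Put $m=s+k$, $L=\lceil\log_2k\rceil+1$, $\eta=1/(12mL)$ and $g_w(z)=g(wz)$. We have $G(\psi+\phi)=g(e^{i\phi}e^{i\psi})\overline{g(e^{i\bar\phi}e^{i\psi})}$. By Cauchy--Schwarz it suffices to show that $\|pg_w\|_1\leq e^3\|pg\|_1$ whenever $|w-1|\leq\eta$.

Let $r_l=1+2^l/m$ for $0\leq l\leq L$. For $|z|=1$ and $|b|\leq1$ the distances $d_l=|r_lz-b|$ increase with $l$, and $d_l\geq2^l/m$. They satisfy
\begin{equation}\label{eq:dist}
\frac1{d_0}\leq\frac mk+6m\sum_{l=1}^L2^{-l}\log\frac{d_l}{d_0}.
\end{equation}
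Indeed, if $md_0\geq2^{L-1}$ the first term suffices. Otherwise $2^{l-2}\leq md_0<2^{l-1}$ for some $2\leq l\leq L$. Then $d_l>2d_0$, and the $l$-th term suffices because $6\log2>4$.

Each root $b$ of $g$ contributes a factor at most $1+2\eta/d_0$ to $|g_w(r_0z)/g(r_0z)|$. Summing~\eqref{eq:dist} over these roots and using $|p(r_lz)|\geq|p(r_0z)|$, we obtain
\[
|(pg_w)(r_0z)|\leq e^{2\eta m}\prod_{l=0}^L|(pg)(r_lz)|^{\vartheta_l},
\]
where $\vartheta_l=2^{-l}/L$ for $l\geq1$ and $\vartheta_0=1-\sum_{l\geq1}\vartheta_l$. Since $\deg pg\leq m$ we have $\|pg\|_{r_l}\leq e^{2^l}\|pg\|_1$. H\"older's inequality now gives
\[
\|pg_w\|_1\leq\|pg_w\|_{r_0}\leq\exp\Big(2\eta m+\sum_l2^l\vartheta_l\Big)\|pg\|_1\leq e^3\|pg\|_1.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:converse}
Let $h$ be a kernel of degree at most $2s$ and let $0\neq F\in P_{2k}$. Then $f=\Gamma_hF$ is positive, and
\[
\kappa(f)\leq16^k\binom{s+k}k^2,\qquad\delta(f)\geq\frac c{(s+k)\log(k+1)}.
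\]
\end{theorem}
\begin{proof}
Take orthonormal $e,e'$, let $\rho_\theta$ be the rotation by $\theta$ in their plane, and put $T(\phi)=f(\rho_{\phi/2}e)$. For $y\in S$ the functions
\[
H_y(\psi)=h(\langle e,\rho_{\psi/2}y\rangle),\qquad G_y(\psi)=\tfrac12\big(F(\rho_{\psi/2}y)+F(\rho_{\psi/2+\pi}y)\big)
\]
are nonnegative trigonometric polynomials of degrees at most $s$ and $k$. Since $h$ is even and $\mu$ is invariant, $T(\phi)=\int_SH_y(\psi)G_y(\psi+\phi)d\mu(y)$ for every $\psi$. Averaging over $\psi$ shows that $T$ satisfies both inequalities of Lemma~\ref{lem:circle}.

The form $f$ is nonnegative and has the same integral as $F$. So the first inequality proves that $f$ is positive and bounds $\kappa(f)$. By the second inequality and the Schwarz lemma, $|T(\phi)-T(0)|<T(0)$ for $|\phi|\leq c/((s+k)\log(k+1))$, with a smaller $c$. Hence $T$ has no zeros in this disc, and Lemma~\ref{lem:delta}(1) bounds $\delta(f)$.
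\end{proof}

\section{An optimal harmonic hierarchy}\label{sec:main}

\subsection{Kernel selection}
We first approximate a pure power with an error which is both small and localized. Convex duality then removes the error.

\begin{lemma}\label{lem:approx}
Let $1\leq m\leq N$ be integers, $L\geq1$ and $D=L\sqrt{Nm}$. There is an even or odd polynomial $q$ of degree at most $3D$, bounded by $1$ on $[-1,1]$, such that for $0\leq\theta\leq\pi/2$ and $v=\theta\sqrt{N/m}$,
\[
|q(\cos\theta)-\cos^N\theta|\leq C^me^{-L^2m/4}(1+v)^{-6m}.
\]
\end{lemma}
\begin{proof}
Let $r=12m$. Let $\chi$ be the convolution of the indicator function of $[-2D,2D]$ with $r$ copies of the uniform probability density on $[-D/r,D/r]$. Then $0\leq\chi\leq1$, $\chi=1$ on $[-D,D]$ and $\chi=0$ outside $[-3D,3D]$.

If $Y$ is a sum of $N$ independent random signs then $\cos^N\theta=\EE\cos Y\theta$. Define $q(\cos\theta):=\EE[\chi(Y)\cos Y\theta]$. This polynomial has the stated degree, parity and bound. By Hoeffding's inequality the error is at most $\Pr(|Y|>D)\leq2e^{-L^2m/2}$.

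On the other hand, by Fourier inversion
\[
q(\cos\theta)=\int_\RR\Psi(\phi)\cos^N(\theta-\phi)\,d\phi,\qquad\Psi(\phi)=\frac{\sin2D\phi}{\pi\phi}\left(\frac{\sin(D\phi/r)}{D\phi/r}\right)^r.
\]
We have $\int|\Psi|\leq2r$ and $\int_{|\phi|\geq\theta/2}|\Psi|\leq(2r/(D\theta))^r\leq(24/v)^{12m}$. For $|\phi|\leq\theta/2$ we have $|\cos^N(\theta-\phi)|\leq\cos^N(\theta/2)\leq e^{-mv^2/8}$. Hence the error is at most $C^m(1+v)^{-12m}$ for $v\geq1$, and trivially also for $v\leq1$. The geometric mean of the two error bounds gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
Let $m=n+k$ and $\omega=\sqrt{m/N}\leq1$. On $0\leq\theta\leq\pi/2$ put
\[
v=\theta/\omega,\qquad\xi=(\sin\theta/\omega)^2\leq v^2,\qquad d\nu=(\sin\theta/\omega)^{n-2}dv.
\]
To an even polynomial $h$ attach the functional $\ell_h(G)=\int G(\xi)h(\cos\theta)d\nu$ on polynomials $G$ of degree at most $k$. By the Funk--Hecke formula, $\ell_h$ determines $\lambda_0,\dots,\lambda_{2k}$. So it suffices to show that $\ell_{t^{2N}}$ lies in the convex cone of all $\ell_h$ with $h$ even, $h\geq0$ on $[-1,1]$ and $\deg h\leq2s$. This cone is closed, since $\ell_h(1)>0$ for such $h\neq0$. By separation it is enough, given $G$ with $\ell_{t^{2N}}(G)<0$, to find such an $h$ with $\ell_h(G)<0$.

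As $v$ runs through $[1/2,1]$, the variable $\xi$ covers an interval $I\subseteq[0,1]$ of length at least $\sin^21-\frac14>0.4$. In this range $d\xi/dv\leq2$, $\sin\theta/\omega\geq1/4$ and $\cos^{2N}\theta\geq e^{-2m}$. Normalize $\max_I|G|=1$. The inequalities of Nikolskii and Chebyshev give $\int_IG^2d\xi\geq|I|/(k+1)^2$ and $|G(\xi)|\leq C^k(1+v)^{2k}$ for all $\theta$. Since $\cos^{2N}\theta\leq e^{-mv^2}$, we get
\[
A:=\int G^2\cos^{2N}\theta\,d\nu\geq C^{-m},\qquad B:=\int|G|^3\cos^{2N}\theta\,d\nu\leq C^m.
\]
With $\eta=\min(1,A/B)$ it follows that
\begin{equation}\label{eq:neg}
\int G\,(1-\eta G)^2\cos^{2N}\theta\,d\nu\leq-2\eta A+\eta^2B\leq-\eta A\leq-C^{-m}.
\end{equation}
Take $q$ from Lemma~\ref{lem:approx} and define $h(\cos\theta):=(1-\eta G(\xi))^2q(\cos\theta)^2$. Then $\ell_h(G)$ differs from the left side of~\eqref{eq:neg} by at most
\[
C^me^{-L^2m/4}\int_0^\infty(1+v)^{6k+n-2-6m}dv\leq C^me^{-L^2m/4}.
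\]
None of the constants depends on $L$, so $\ell_h(G)<0$ for a large absolute $L$. The polynomial $h$ is even and nonnegative, and its degree is at most $4k+6D\leq(4+6L)\sqrt{Nm}$. The theorem follows with $c_0=(2+3L)^{-2}$.
\end{proof}

\subsection{The level of a form}

\begin{proof}[Proof of Theorem~\ref{thm:cones}]
(1) Since $\delta(f)<1$, a large $C$ guarantees that $N_s\geq n+k$ and that $\sqrt{(n+k)/N_s}$ is a small multiple of $\delta(f)$. Two applications of Theorem~\ref{thm:inverse} give $\delta(\Pi_{N_s}^{-2}f)>0$. Thus $\Pi_{N_s}^{-2}f$ has no zero on the connected set $S$. It has the same integral as $f$, so it is positive, and $f\in A_s$.

(2) By Theorem~\ref{thm:fast}, $\Pi_{N_s}=\Gamma_h$ with $\deg h\leq2s$. Hence $A_s=\Gamma_h(\Gamma_h(Q_{X_s}))\subseteq\Gamma_h(P_{2k})$. Now apply Theorem~\ref{thm:converse}, noting that $s\geq k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:level}]
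We have just shown that $\Pi_{N_s}^{-2}f\in P_{2k}$ for $s\geq C(n+k)/\delta(f)$, which is the upper bound. The lower bound follows from Theorem~\ref{thm:converse} and $\sigma(f)\geq k$. For the last claim let
\[
q=(1-\delta^2)\sum_{i\leq n/2}x_i^2+\delta^2\sum_{i>n/2}x_i^2.
\]
A unit zero $x+iy$ of $q$ has $q(x)=q(y)$, so $\|y\|\geq\delta$. Equality holds at $\sqrt{1-\delta^2}\,e_n+i\delta e_1$. Therefore $f_1=q^k$ and $f_2=\|x\|^{2k-2}q$ satisfy $\delta(f_1)=\delta(f_2)=\delta$.

If $s=\sigma(f_1)$, Theorem~\ref{thm:converse} gives $(2\delta)^{-2k}\leq\kappa(f_1)\leq(8es/k)^{2k}$, so $s\geq ck/\delta$. It remains to prove that $\sigma(f_2)\geq cn/\delta$ for $n\geq8$.

Suppose $\deg h\leq2s$ and $\Gamma_h^{-1}f_2\geq0$. On $S$ we have $\Gamma_h^{-1}f_2=\bar q+(q-\bar q)/\lambda_2$, where $\bar q=\int q\,d\mu\in[\frac13,\frac12]$. Put $M=\int y_1^2h(y_1)d\mu$. Then $\lambda_2=(nM-1)/(n-1)$ lies in $[-\frac17,M]$. Evaluation at $e_1$ excludes $\lambda_2<0$, and evaluation at $e_n$ then gives $M\geq\lambda_2\geq1-3\delta^2$.

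By Gaussian quadrature, $M$ is at most the square of the largest zero of the Gegenbauer polynomial of degree $s+2$ and parameter $\alpha=(n-2)/2$. This zero is an eigenvalue of the Jacobi matrix, which has zero diagonal and off-diagonal entries $a_1,\dots,a_{s+1}$ with
\[
4a_j^2=1-\frac{\alpha(\alpha-1)}{(j+\alpha)(j+\alpha-1)}\leq1-\left(\frac{n-4}{2s+n}\right)^2.
\]
Since $M\leq4\max_ja_j^2$, we get $2s+n\geq(n-4)/(\sqrt3\,\delta)$. For $n\geq8$ and $\delta\leq1/10$ this implies $s\geq cn/\delta$.
\end{proof}

\subsection{Exact rates for the optimization-free bounds}
For $f$ as in Theorem~\ref{thm:rate} put $f_\epsilon:=f-(\alpha^*-\epsilon)\|x\|^{2k}$. The function $\epsilon\mapsto\delta(f_\epsilon)$ is positive and semialgebraic on $(0,\infty)$. By Puiseux's theorem it is asymptotic at $0$ to a multiple of a rational power of $\epsilon$. Since $\kappa(f_\epsilon)\asymp1/\epsilon$, Lemma~\ref{lem:delta}(2) shows that the power is $1/\gamma$ with $2\leq\gamma\leq2k$. This defines $\gamma(f)$. In this subsection constants may depend on $f$.

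\begin{lemma}\label{lem:powers}
Let $F$ be a nonnegative form with a zero on $S$ at which the Hessian of $F|_S$ is nonzero. Then $\gamma(\|x\|^{2j}F^p)=2p$ for all integers $j\geq0$ and $p\geq1$.
\end{lemma}
\begin{proof}
The function $g(z)=F(z)/(z\cdot z)^{\deg F/2}$ is holomorphic near $S$, and there the zeros of $f_\epsilon$ are the solutions of $g^p=-\epsilon$. On a suitable great circle $g$ has a zero of order exactly two. This gives solutions within $O(\epsilon^{1/(2p)})$ of a point of $S$.

Conversely, let $z=x+iy$ be a solution near $S$. The argument of $g(z)$ is at least $\pi/p$ in absolute value, while $g(x)\geq0$. Nonnegativity also gives $\|\nabla g(x)\|\leq C\sqrt{g(x)}$. Hence
\[
c\big(\epsilon^{1/p}+g(x)\big)\leq|g(z)-g(x)|\leq C\big(\sqrt{g(x)}\,\|y\|+\|y\|^2\big),
\]
which forces $\|y\|\geq c\,\epsilon^{1/(2p)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
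If $\epsilon=Cs^{-\gamma}$ with $C$ and $s$ large, then $f_\epsilon\in A_s$ by Theorem~\ref{thm:cones}(1). Hence $\alpha^*-\beta_s(f)\leq Cs^{-\gamma}$.

Now let $\epsilon$ be $\alpha^*-\beta_s(f)$ or $\alpha^*-\min_S\Gamma_h^{-1}f$. Then $f_\epsilon$ is a nonzero element of $A_s$ or of $\Gamma_h(P_{2k})$. By Theorem~\ref{thm:cones}(2) or Theorem~\ref{thm:converse} we have $\epsilon>0$ and $\delta(f_\epsilon)\geq c/s$. Since $\delta(f_\epsilon)\leq C\epsilon^{1/\gamma}$ for all $\epsilon>0$, this proves (1) and (2).

One implication in (3) is Lemma~\ref{lem:powers} with $p=1$. For the other, suppose that $\gamma=2$ and that the Hessian vanishes at all minimizers. Then so does the full Hessian of $g(z)=f(z)/(z\cdot z)^k-\alpha^*$, which is homogeneous of degree zero. There are unit vectors $z=x+iy$ with $g(z)=-\epsilon$ and $\|y\|=O(\sqrt\epsilon)$. Taking real parts in Taylor's formula gives
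\[
g(x)+\epsilon=\tfrac12y^T\nabla^2g(x)\,y+O(\epsilon^2).
\]
Thus $g(x)\to0$, so $x$ approaches the set of minimizers and the right side is $o(\epsilon)$. This contradicts $g(x)\geq0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slow}]
Lemma~\ref{lem:powers} gives $\gamma(f)=4$. Put $u=1-x_1^2$, so that $f=u^2$ on $S$, and regard $h(x_1)$ as a polynomial in $u$, of degree $d\leq s$. Let $\EE$ denote integration against $h\,d\mu$. In the variable $u$ this measure is proportional to $h\,u^{(n-3)/2}(1-u)^{-1/2}du$. We have $\lambda_{2j}=\EE G_j(u)$, where $G_j(1-t^2)$ is the Gegenbauer polynomial of degree $2j$ with value $1$ at $t=1$. For $j\geq1$ we have $G_j'(0)<0$, and $G_j\leq1$ on $[0,1]$. For both kinds of kernels $0<1-\lambda_{2j}=O(s^{-2})$ for $1\leq j\leq k$, by~\cite[Corollary 1.5]{CV}. In particular $\EE u=O(s^{-2})$. Theorem~\ref{thm:converse}, applied to the quadratic form $\|x\|^2-x_1^2$, gives $\EE u\geq cs^{-2}$.

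Write $h=H(1-u,u)$ with $H$ a binary form of degree $d$. For $a>0$, normalizing $H(1-u,au)$ gives a kernel of degree at most $2s$, which is a square if $h$ is. The objective that defines $h$ is therefore stationary at $a=1$. By the chain rule so is the mean of
\[
\Phi=\sum_{j=1}^kw_j(1-G_j)
\]
for suitable weights $w_j>0$ with sum $1$. The derivative of $H(1-u,au)$ at $a=1$ is $u(1-u)h'+d\cdot uh$. Integrating it by parts against $\Phi-\EE\Phi$ turns stationarity into
\[
\EE\big[u(1-u)\Phi'\big]=\big(d+\tfrac n2\big)\,\EE\big[u(\Phi-\EE\Phi)\big].
\]
The left side is at least $c\,\EE u-C\,\EE u^2$. Since $0\leq\Phi\leq Cu$, the right side is at most $Cs\,\EE u^2$. Hence $\Gamma_hf(e_1)=\EE u^2\geq cs^{-3}$.

The operator $\Gamma_h=I+O(s^{-2})$ preserves the quadratic polynomials in $u$, and $\Gamma_h^{-1}=2I-\Gamma_h+O(s^{-4})$. Therefore, on $S$,
\[
\Gamma_h^{-1}f=-\EE u^2+O\big(s^{-4}+s^{-2}u+u^2\big).
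\]
The rule $X$ integrates $h$ and $uh$ exactly, so it has a node with $u\leq\EE u=O(s^{-2})$. At this node $\Gamma_h^{-1}f\leq-cs^{-3}+O(s^{-4})$.
\end{proof}

\subsection{Uniform denominators}

\begin{proof}[Proof of Corollary~\ref{cor:reznick}]
Let $p_N$ be the kernel proportional to $t^{2N}$. If $N\geq C(n+k)/\delta(f)^2$ then $F=\Pi_N^{-1}f$ has no zeros on $S$ by Theorem~\ref{thm:inverse}, so it is positive. A cubature rule of degree $2(N+k)$ turns the identity
\[
\|x\|^{2(N-k)}f(x)=\int_Sp_N(\langle x,y\rangle)F(y)\,d\mu(y)
\]
into a sum of $2N$-th powers. This proves the upper bound.

Conversely, suppose that $f=\sum_ib_ip_N(\langle\cdot,y_i\rangle)$ on $S$, with $b_i>0$, $y_i\in S$ and $N$ large in terms of $n$ and $k$. Let $M=\lfloor c_0N^2/(n+k)\rfloor$. Theorem~\ref{thm:fast} gives a kernel $h$ of degree at most $2N$ with $\Gamma_h=\Pi_M$. Put $F=\sum_ib_ih(\langle\cdot,y_i\rangle)\geq0$. Spherical convolutions commute, so the convolution of $F$ with $p_N$ is $\Gamma_hf=\Pi_Mf$. The eigenvalues~\eqref{eq:eig} are nonzero for all $j\leq N$, so $F$ has no harmonic components of degree above $2k$. Thus $\Pi_Mf\in\Pi_N(P_{2k})$.

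By Theorem~\ref{thm:fast}, $\Pi_N$ is the operator of a kernel of degree $O(\sqrt{N(n+k)})$. Theorems~\ref{thm:inverse} and~\ref{thm:converse} now give
\[
\delta(f)\geq\delta(\Pi_Mf)-C\sqrt{(n+k)/M}\geq\frac{c_{n,k}}{\sqrt N}-\frac{C_{n,k}}N.
\]
The last expression is at least $c_{n,k}/(2\sqrt N)$ once $N\geq N_0(n,k)$. Taking $N=N_0N(f)$ proves the lower bound.
\end{proof}

\section{Examples}\label{sec:ex}

The experiments in~\cite{CV} use the Motzkin form $m=x_1^4x_2^2+x_1^2x_2^4+x_3^6-3x_1^2x_2^2x_3^2$ and Robinson's quaternary quartic. These have nonzero Hessians at their zeros $(1,1,1)$ and $(0,0,0,1)$. So $\gamma=2$ for both, and the rate $s^{-2}$ seen there is optimal in the sense of Theorem~\ref{thm:rate}(2). By Lemma~\ref{lem:powers}, the error of Construction~\ref{con} on $m^p$ has order exactly $s^{-2p}$. The same lemma shows that $x_1^{2k}$ attains the largest exponent $\gamma=2k$.

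The exponent need not be an integer. For $k\geq3$ the ternary form
\[
f=x_1^2x_2^2x_3^{2k-4}+x_1^{2k}+x_2^{2k}
\]
has $\gamma(f)=2k/(k-1)$. Its only zeros on $S$ are $\pm e_3$, so we may work near $e_3$ in the chart $z_3=1$. The value $f_\epsilon(\epsilon^{1/(2k)},i\tau,1)$ is real for real $\tau$. For small $\epsilon$ it is positive at $\tau=0$ and negative at $\tau=2\epsilon^{(k-1)/(2k)}$, so $\delta(f_\epsilon)\leq2\epsilon^{(k-1)/(2k)}$. Conversely, let $z=x+iy$ be a zero of $f_\epsilon$ in this chart, near $e_3$, with $\|y\|=\tau$. Then, with constants depending on $k$,
\[
-\frac\epsilon2\geq\re f(z)\geq\sum_{j=1}^2\Big(\tfrac12x_j^{2k}-2\tau^2x_j^2-C\tau^{2k}\Big)\geq-C\tau^{2k/(k-1)},
\]
which gives the matching lower bound on $\tau$. For $k=4$ the optimization-free bounds thus converge at the exact rate $s^{-8/3}$.

\begin{thebibliography}{99}

\bibitem{Ba} A. Barvinok, \emph{Combinatorics and complexity of partition functions}, Springer, 2016.

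\bibitem{Bl} G. Blekherman, \emph{Convexity properties of the cone of nonnegative polynomials}, Discrete Comput. Geom. 32 (2004), 345--371.

\bibitem{Bo} R. P. Boas, \emph{Entire functions}, Academic Press, 1954.

\bibitem{Bu} J. D. Buckholtz, \emph{Sums of powers of complex numbers}, J. Math. Anal. Appl. 17 (1967), 269--279.

\bibitem{CV} S. Cristancho and M. Velasco, \emph{Harmonic hierarchies for polynomial optimization}, arXiv:2202.12865.

\bibitem{Cu} D. R. Curtiss, \emph{Recent extensions of Descartes' rule of signs}, Ann. of Math. 19 (1918), 251--278.

\bibitem{FF} K. Fang and H. Fawzi, \emph{The sum-of-squares hierarchy on the sphere and applications in quantum information theory}, Math. Program. 190 (2021), 331--360.

\bibitem{Gh} M. Ghosh, \emph{Random harmonics and LP integrality gaps for polynomial optimization on the sphere}, arXiv:2611.08836.

\bibitem{HHJK} B. C. Hall, C.-W. Ho, J. Jalowy and Z. Kabluchko, \emph{Zeros of random polynomials undergoing the heat flow}, arXiv:2308.11685.

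\bibitem{Ma} M. Marden, \emph{Geometry of polynomials}, 2nd ed., American Mathematical Society, 1966.

\bibitem{MNR} A. M\"uller-Hermes, I. Nechita and D. Reeb, \emph{A refinement of Reznick's Positivstellensatz with applications to quantum information theory}, arXiv:1909.01705.

\bibitem{NR} D. J. Newman and T. J. Rivlin, \emph{Approximation of monomials by lower degree polynomials}, Aequationes Math. 14 (1976), 451--455.

\bibitem{Re} B. Reznick, \emph{Uniform denominators in Hilbert's seventeenth problem}, Math. Z. 220 (1995), 75--97.

\bibitem{B+} A. Taveira Blomenhofer, S. Gribling, D. Henrion, M. Korda, P. Kumar, V. Magron, L. Slot, L. F. Vargas and J. Vera, \emph{Optimal degree bounds for sum-of-squares representations}, arXiv:2610.24638.

\end{thebibliography}

\end{document}
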